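\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite,url}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\rd}{\operatorname{rd}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Model Reference Gaussian Process Regression without Invertibility:\\
Almost-Everywhere Mean-Square Tracking for Input-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

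\begin{document}
\maketitle

\begin{abstract}
Model reference Gaussian process regression (MR-GPR) learns the input that leads from the present state to a desired one. Its existing guarantees require this input to be unique, since least squares otherwise returns an average that can miss the target. This paper removes that requirement for continuous-time input-affine systems. The regression is evaluated in feedback within each sampling period, and the training states carry noise that grows at a known bound on the system's expansion rate. The reference model is contractive, and the data cover its transitions. With bounded noise, the exact regression function of a finite dataset keeps the state tracking error small at all sampling instants, from almost every initial state in the reference region. With Gaussian noise of size $\sigma$ and a compact invariant operation region, every estimate that is sufficiently accurate in $C^1$ yields a long-run mean-square error $O(\sigma^2\log(1/\sigma))$ from almost every initial state. If a finite-dimensional family of input waveforms realizes the reference transitions, GPR attains this bound with polynomially many random experiments and resampled training pairs. Examples show that the order is sharp for this controller, and that neither the exceptional initial states nor affinity can be dropped.
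\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Gaussian process regression (GPR) \cite{GPML} offers a direct route from data to a controller. One records which input moved the plant from one state to another, regresses the input on the two states, and queries the fitted inverse model at the desired state. The method needs no forward model and no online optimization, and it has worked well on robot arms \cite{NSP09}.

Kim, Chang, and Shim \cite{KCS23,KCS22} gave it a closed-loop guarantee under the name model reference GPR (MR-GPR). In \cite{KCS23} they assume that the input producing a transition is unique, and that each transition of a contractive reference model is produced by some input value. Jang et al.\ \cite{Jang26} obtain conditions that can be verified on the data, again for a unique input. Uniqueness avoids a classical objection of Jordan and Rumelhart \cite{JR92}: when several inputs have the same outcome, least squares returns their average, which need not have that outcome. One remedy is to regress on instantaneous velocities, for which the set of solutions is convex \cite{DVS01}. This does not cover targets that require a maneuver, as in underactuated or nonholonomic systems. Another is to sample an input instead of averaging, which has guarantees when stabilizing low-level controllers are available \cite{Block23}. Yet the experiments in \cite{Pan25} found that mean actions perform almost as well as sampled ones.

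The closest theory comes from flow matching \cite{Lipman23}. For input-affine systems, Elamvazhuthi \cite[Theorems 4.1 and 4.4]{Ela25} shows that the conditional mean of the input solves the continuity equation of the data, so that some family of closed-loop solutions reproduces the data distribution; see also \cite{Ela26}. These theorems concern the exact conditional mean on one finite interval. Tracking with a learned model raises a further difficulty. Each successful period compresses the possible states into a small set, and that set may lie precisely where the next average goes wrong. A small failure probability in one period therefore says little about the long run.

In this paper, we prove infinite-horizon guarantees for least-squares inverse models of input-affine systems that need not have an inverse. The reference model is contractive and its transitions must be covered by the data. The regression runs in feedback within each period and is trained with a prescribed noise schedule. There are three results.
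\begin{itemize}
\item With bounded noise and the full state as target, the exact regression function achieves the uniform tracking goal of \cite{KCS23} from almost every initial state (Theorem~\ref{thm:uniform}). The plant may be unstable.
\item With Gaussian noise and a compact invariant region, any $C^1$-accurate estimate obeys a bound on the cumulative squared error. The bound holds for all horizons and all target sequences from a finite set at once, outside one small set of initial states (Theorem~\ref{thm:main}). The reason is that the closed loop can miss a covered target only by expanding volume, and the available volume is finite.
\item In the latter setting, GPR with the squared exponential kernel is accurate enough, although the regression function need not belong to the kernel's Hilbert space (Theorem~\ref{thm:gpr}).
\end{itemize}
These results explain when least squares works. We do not claim that it is the most data-efficient method. If whole noise-free experiments are stored, for instance, replaying the nearest one also tracks.

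Several ingredients are borrowed. Blending controllers through densities is due to Rantzer and Ceragioli \cite{Rantzer01,RC01}. The argument that almost no solution reaches the zero set of a density is taken from Bohmian mechanics \cite{TT05}. Our volume estimate is a finite-time relative of Ruelle's positivity of entropy production \cite{Ruelle96}. The role of derivative errors in deterministic flows is known in generative modeling \cite{ABV23}.

Section~\ref{sec:control} defines the controller and analyzes it without fixing an identification method. Section~\ref{sec:gpr} treats random experiments and GPR. Section~\ref{sec:ex} gives applications and sharpness examples, and Section~\ref{sec:conc} concludes.

{\it Notation:}
The Euclidean norm and its operator norm are $\|\cdot\|$, and $\|y\|_\Theta^2=y^T\Theta y$. The cardinality of a set $\RR$ is $|\RR|$. The norm $\|g\|_{C^j}$ is the supremum of the derivatives of $g$ of orders $0,\dots,j$. On an $n$-dimensional submanifold of $\R^d$, $\vol$ is the induced volume, to which ``almost every'' refers. The divergence of a tangent field $F$ is $\dv F=\sum_{i=1}^n e_i^T(\partial_xF)e_i$, where $e_1,\dots,e_n$ is an orthonormal basis of the tangent space.

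%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{System Description and Least-Squares Inverse Model-Based Control}\label{sec:control}

The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x,u):=a(x)+b(x)u,\qquad y=Hx\in\R^p,
\end{equation}
where $u\in\R^m$ and $\|H\|\le1$. The state lies in a smooth $n$-dimensional submanifold $\MM\subset\R^d$ that is a closed set and has no boundary. The basic case is $\MM=\R^n$, and the general case admits angles and attitudes. The field $a$ and the columns of $b$ are smooth on $\R^d$ and tangent to $\MM$. We take them to be bounded with bounded derivatives, which a cutoff outside the region of interest achieves.

Let $\UU\subset\R^m$ be a compact convex set of inputs, and let $L,\kappa\ge0$ satisfy
\begin{equation}\label{eq:L}
(x-x')^T\big(f(x,u)-f(x',u)\big)\le L\|x-x'\|^2,\qquad \dv f(\cdot,u)\ge-\kappa
\end{equation}
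for all $x,x'\in\MM$ and $u\in\UU$. The design uses $L$, but not $a$ or $b$. The operation region $\XX\subset\MM$ is compact. We suppose that a ball of radius $s\le1$ centered in $\XX$ meets $\XX$ in a volume of at least a fixed positive multiple of $s^n$.

Fix a period $T>0$, and write $x_k=x(kT)$ and $y_k=Hx_k$. We want $y_k$ to follow the reference model
\begin{equation}\label{eq:ref}
y_R(k+1)=f_R(y_R(k),k),\qquad y_R(0)=y_0 .
\end{equation}

\begin{asm}\label{asm:contr}
There are a positive definite matrix $\Theta$ and $\gamma\in[0,1)$ such that
$\|f_R(y,k)-f_R(y',k)\|_\Theta\le\gamma\|y-y'\|_\Theta$ for all $y,y'\in\R^p$ and $k\ge0$.
\end{asm}

Put $\chi_k=\|y_{k+1}-f_R(y_k,k)\|$ and $\Gamma=(1-\gamma)^{-1}\sqrt{\lambda_{\max}(\Theta)/\lambda_{\min}(\Theta)}$. Iterating Assumption~\ref{asm:contr} gives
$\|y_k-y_R(k)\|\le\Gamma(1-\gamma)\sum_{j<k}\gamma^{k-1-j}\chi_j$. By Young's convolution inequality,
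\begin{equation}\label{eq:gain}
\max_{k\le K}\|y_k-y_R(k)\|\le\Gamma\max_{k<K}\chi_k,\qquad
\sum_{k\le K}\|y_k-y_R(k)\|^2\le\Gamma^2\sum_{k<K}\chi_k^2 .
\end{equation}

The next assumption replaces the uniqueness and matching conditions of \cite[Assumption 2]{KCS23}. It will ensure that random experiments cover the reference transitions.

\begin{asm}\label{asm:reach}
There are $\eta\ge0$ and waveforms $u_\theta(t)\in\UU$, smooth in $(\theta,t)\in[-1,1]^{n_\theta}\times[0,T]$, with the following property. For each $x\in\XX$ and $k\ge0$, some $u_\theta$ steers \eqref{eq:sys} in time $T$ from $x$ to an output within $\eta$ of $f_R(Hx,k)$.
\end{asm}

Any number of waveforms may produce the same transition. One-step regression can then fail completely.

\begin{exam}\label{ex:circle}
Let $y=x=[\cos\vartheta;\sin\vartheta]$ with $\dot\vartheta=u$ and $T=1$. Each experiment starts uniformly on the circle and applies an independent constant input, uniform on $[-2\pi,2\pi]$. A rotation by $\varphi\in(0,2\pi)$ comes from $u=\varphi$ or $u=\varphi-2\pi$ with equal probability. The regression of $u$ on $[x(0);x(1)]$ is therefore $\varphi-\pi$. Holding this input for one period sends the state to the antipode of the target. $\hfill\Box$
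\end{exam}

We keep least squares, but regress on the state at every time within the period. An \emph{experiment} is a solution $(X,U)$ of \eqref{eq:sys} on $[0,T]$ with $X(0)\in\XX$ and a continuous input $U(t)\in\UU$. Let $\PP$ be any probability law on experiments, with expectation $\EE$. For a finite dataset, $\EE$ is the average over its experiments.

Fix a noise level $\sigma\in(0,1/2]$ and set
\[
h(t)=\sigma e^{-L(T-t)} .
\]
The training input is $[t;\,X(t)+h(t)\nu_1;\,HX(T)+\sigma\nu_2]$ and the training output is $U(t)$. The noise $\nu=[\nu_1;\nu_2]$ is independent of the experiment and has density proportional to $\phi(\|\nu\|^2)$. We use two choices.
\begin{itemize}
\item \emph{Bounded noise:} $\phi$ is smooth, nonincreasing, positive on $[0,1)$, and zero on $[1,\infty)$.
\item \emph{Gaussian noise:} $\phi(s)=e^{-s/2}$.
\end{itemize}
Define
\begin{equation}\label{eq:c}
q=\frac{\|x-X(t)\|^2}{h(t)^2}+\frac{\|r-HX(T)\|^2}{\sigma^2},\qquad
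\rho(t,x,r)=\EE[\phi(q)],\qquad
c(t,x,r)=\frac{\EE[\phi(q)U(t)]}{\rho(t,x,r)} .
\end{equation}
By Bayes' rule, $c$ is the conditional mean of the training output given the training input. We call it the \emph{least-squares inverse model}. By dominated convergence, $\rho$ is $C^1$. On the set $\{\rho>0\}$, the function $c$ takes values in $\UU$, and $c$ and $\partial_xc$ are continuous.

Given an estimate $\hat c$ of $c$, the controller is
\begin{align}
u(kT+t)&=\hat c\big(t,x(kT+t),r_k\big),\qquad 0\le t<T,\label{eq:ctrl}\\
r_k&=\rd\big(f_R(y_k,k)\big).\label{eq:target}
\end{align}
Here $\rd$ rounds to the grid $\frac{\sigma}{2\sqrt p}\Z^p$, with error at most $\sigma/4$. Rounding leaves only countably many finite target histories. One exceptional set can then serve all of them, even though $r_k$ depends on the state.

\begin{lem}\label{lem:density}
For either noise and every $r\in\R^p$,
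\begin{align}
\partial_t\rho+\dv\big(\rho\,f(x,c)\big)&\ge-\kappa\rho &&\text{for $x\in\MM$ with $\rho>0$},\label{eq:liouville}\\
\rho(T,x,r)&\le\phi\big(\|Hx-r\|^2/(2\sigma^2)\big) &&\text{for all $x\in\MM$}.\label{eq:terminal}
\end{align}
\end{lem}

\begin{proof}
Fix an experiment. Since $\dot h=Lh$, inequality \eqref{eq:L} gives
\[
\partial_tq+(\partial_xq)f(x,U)=\frac{2}{h^2}\Big[(x-X)^T\big(f(x,U)-f(X,U)\big)-L\|x-X\|^2\Big]\le0 .
\]
As $\phi'\le0$, it follows that
\[
\partial_t\phi(q)+\dv\big(\phi(q)f(x,U)\big)\ge\phi(q)\dv f(\cdot,U)\ge-\kappa\phi(q).
\]
Because $f$ is affine in the input, $\EE[\phi(q)f(x,U)]=\rho f(x,c)$. Taking expectations proves \eqref{eq:liouville}. At $t=T$ we have
\[
\sigma^2q\ge\|Hx-HX(T)\|^2+\|r-HX(T)\|^2\ge\|Hx-r\|^2/2,
\]
which proves \eqref{eq:terminal}.
\end{proof}

We use the lemma through Liouville's formula. Let $x(t)$ follow a tangent field $F(t,x)$, and let $J_t$ be the volume Jacobian of $x(0)\mapsto x(t)$. Then $\frac{d}{dt}\log J_t=\dv F$, and so
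\begin{equation}\label{eq:along}
\frac{d}{dt}\log\big(\rho(t,x(t),r)J_t\big)=\frac{\partial_t\rho+\dv(\rho F)}{\rho}.
\end{equation}
The first theorem concerns $c$ itself, which for a finite dataset is an explicit weighted average of recorded inputs.

\begin{thm}\label{thm:uniform}
Use bounded noise, let $y=x$, and let Assumption~\ref{asm:contr} hold. Let $\XX_R\subset\MM$ be forward invariant for \eqref{eq:ref}, and let $\XX$ contain all points of $\MM$ within $\epsilon$ of $\XX_R$. Suppose that $\sigma\le\epsilon/(2\Gamma)$ and
\begin{equation}\label{eq:cover}
\rho\big(0,x,\rd(f_R(x,k))\big)>0\qquad\forall x\in\XX,\ k\ge0 .
\end{equation}
Then, for almost every $x(0)\in\XX_R$, the closed loop \eqref{eq:sys}, \eqref{eq:ctrl}, \eqref{eq:target} with $\hat c=c$ has a unique solution for all time, and
\[
\|x_k-y_R(k)\|<\epsilon\qquad\forall k\ge0 .
\]
\end{thm}

\begin{proof}
Fix $r$ and put $F=f(x,c)$. For $z\in\MM$ with $\rho(0,z,r)>0$, follow the solution from $z$ as long as $\rho>0$, and let $\tau(z)\le T$ be the end of this interval. The solution is unique there, and it has a limit at $\tau(z)$ because $f$ is bounded on $\MM\times\UU$. Call $z$ \emph{bad} for $r$ if $\rho$ vanishes at this limit, and \emph{good} otherwise. For good $z$ we have $\tau(z)=T$, and \eqref{eq:terminal} gives
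\begin{equation}\label{eq:onestep}
\|x(T)-r\|<\sqrt2\,\sigma .
\end{equation}

By \eqref{eq:liouville} and \eqref{eq:along}, $\rho(0,z,r)\le e^{\kappa T}\rho(t,x(t),r)J_t(z)$ for $t<\tau(z)$. For fixed $t$, the map $z\mapsto x(t)$ is injective on the open set $\{\tau>t\}$. Tonelli's theorem and a change of variables yield
\[
\int\rho(0,z,r)\int_0^{\tau(z)}\Big|\frac{d}{dt}\log\rho(t,x(t),r)\Big|\,dt\,dz
\le e^{\kappa T}\int_0^T\!\!\int_{\{\rho>0\}}\big|\partial_t\rho+(\partial_x\rho)F\big|\,dx\,dt .
\]
The right side is finite, since $F$ is bounded and $\rho(\cdot,\cdot,r)$ is $C^1$ with compact support. For bad $z$, the inner integral on the left is infinite. Hence the bad points form a null set.

The period map $\Phi_r:z\mapsto x(T)$ is a local $C^1$ diffeomorphism on the open set of good points, so its preimages of null sets are null. Let $\NN$ be the union, over all $k\ge0$ and all grid points $r_0,\dots,r_k$, of the preimages under $\Phi_{r_{k-1}}\circ\dots\circ\Phi_{r_0}$ of the bad set for $r_k$. This countable union is null.

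Take $x_0\in\XX_R\setminus\NN$. Suppose that $x_j$ is good for $r_j$ for all $j<k$, and that $x_k\in\XX$. By \eqref{eq:cover} and the definition of $\NN$, the point $x_k$ is good for $r_k$. Then \eqref{eq:onestep} gives $\chi_j<(\sqrt2+1/4)\sigma<2\sigma$ for $j\le k$. By \eqref{eq:gain}, $\|x_{k+1}-y_R(k+1)\|<\epsilon$, and thus $x_{k+1}\in\XX$. Induction finishes the proof.
\end{proof}

Since $\rho$ stays positive, the state also remains within $\sigma$ of some experiment at all times. Thus, if the recorded trajectories pass on both sides of an obstacle with clearance $\sigma$, their average avoids it from almost every initial state.

Theorem~\ref{thm:uniform} relies on $c$ being defined only on $\{\rho>0\}$, and Section~\ref{sec:ex} shows that a globally smooth estimate cannot in general inherit its conclusion. For such estimates we bound the cumulative error. This requires that a missed target cannot throw the state out of the operation region.

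\begin{asm}\label{asm:inv}
There is $M_0>0$ such that $\XX$ is forward invariant for \eqref{eq:sys} under all continuous inputs that stay within distance $M_0$ of $\UU$.
\end{asm}

This is automatic when $\MM$ is compact and $\XX=\MM$. Let $B$ bound $\|b(x)\|$ and $\|\partial_x(b(x)v)\|$ for all $x$ and all unit vectors $v$. For Gaussian noise, define
\[
S(x,r)=-\log\rho(0,x,r),
\]
which measures how rare the transition from $x$ to $r$ is in the data.

\begin{thm}\label{thm:main}
Use Gaussian noise, let Assumption~\ref{asm:inv} hold, and let $\RR\subset\R^p$ be finite. Let $\hat c$ and $\partial_x\hat c$ be continuous, and suppose that
\begin{equation}\label{eq:err}
\|\hat c-c\|\le M,\qquad \|\partial_x\hat c-\partial_xc\|\le M\qquad\text{on }[0,T]\times\XX\times\RR,
\end{equation}
where
\begin{equation}\label{eq:M}
M<M_0,\qquad TBM\big(2n+\operatorname{diam}(\XX)/h(0)^2\big)\le1 .
\end{equation}
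Then for each $\delta\in(0,1)$ there is a set $\NN_\delta$ with $\vol(\NN_\delta)\le\delta\vol(\XX)$ and the following property. For all $x(0)\in\XX\setminus\NN_\delta$, all sequences $r_0,r_1,\ldots\in\RR$, and all $K\ge1$, the closed loop \eqref{eq:sys}, \eqref{eq:ctrl} satisfies
\begin{equation}\label{eq:main}
\sum_{k<K}\|y_{k+1}-r_k\|^2\le4\sigma^2\Big[\sum_{k<K}S(x_k,r_k)+K\big(\kappa T+1+\log(2|\RR|)\big)+\log\frac1\delta\Big].
\end{equation}
\end{thm}

\begin{proof}
Since $c\in\UU$ and $M<M_0$, the input is within $M_0$ of $\UU$ whenever the state is in a neighborhood of $\XX$. Solutions that start in $\XX$ therefore stay there, as do all experiments. In particular,
\[
\|\partial_x\log\rho\|=\frac{\|\EE[\phi(q)(x-X(t))]\|}{h(t)^2\rho}\le\frac{\operatorname{diam}(\XX)}{h(0)^2}\qquad\text{for }x\in\XX .
\]
Write $\tilde c=\hat c-c$, so that the closed-loop field is $F=f(x,c)+b\tilde c$. By \eqref{eq:err} and \eqref{eq:M},
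\[
\frac{|\dv(\rho b\tilde c)|}{\rho}\le|\dv(b\tilde c)|+\|\partial_x\log\rho\|\,\|b\tilde c\|
\le2nBM+\frac{\operatorname{diam}(\XX)BM}{h(0)^2}\le\frac1T .
\]
Together with \eqref{eq:liouville}, this shows that \eqref{eq:along} is at least $-\kappa-1/T$.

Let $\Phi_r:\XX\to\XX$ be the period map for the target $r$, with Jacobian $J^r$. Integration over one period gives
\[
\log\rho(T,x_{k+1},r_k)+\log J^{r_k}(x_k)\ge-S(x_k,r_k)-\kappa T-1 .
\]
By \eqref{eq:terminal}, therefore,
\begin{equation}\label{eq:pay}
\frac{\|y_{k+1}-r_k\|^2}{4\sigma^2}\le S(x_k,r_k)+\kappa T+1+\log J^{r_k}(x_k).
\end{equation}

For a fixed word $\mathbf r=(r_0,\dots,r_{K-1})\in\RR^K$, let $\Phi_{\mathbf r}=\Phi_{r_{K-1}}\circ\dots\circ\Phi_{r_0}$. Its Jacobian is $J^{\mathbf r}(x_0)=\prod_{k<K}J^{r_k}(x_k)$. By uniqueness of solutions, $\Phi_{\mathbf r}$ is injective. Hence
\[
\int_\XX J^{\mathbf r}\,dx=\vol\big(\Phi_{\mathbf r}(\XX)\big)\le\vol(\XX).
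\]
Define
\[
\NN_\delta=\bigcup_{K\ge1}\ \bigcup_{\mathbf r\in\RR^K}\big\{x\in\XX:\ J^{\mathbf r}(x)>(2|\RR|)^K/\delta\big\}.
\]
Markov's inequality gives
\[
\vol(\NN_\delta)\le\sum_{K\ge1}|\RR|^K(2|\RR|)^{-K}\delta\vol(\XX)=\delta\vol(\XX).
\]
Outside $\NN_\delta$, every word satisfies $\sum_{k<K}\log J^{r_k}(x_k)\le K\log(2|\RR|)+\log(1/\delta)$. Summing \eqref{eq:pay} over $k<K$ proves \eqref{eq:main}.
\end{proof}

Theorem~\ref{thm:main} places no condition on how the experiments were chosen or how $\hat c$ was fitted. Since $\NN_\delta$ does not depend on the target sequence, the targets may be generated by feedback, as in \eqref{eq:target}. Letting $\delta\to0$ bounds the long-run average error for almost every initial state. It remains to bound $S$ and to produce an estimate satisfying \eqref{eq:err}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model Reference Gaussian Process Regression from Random Experiments}\label{sec:gpr}

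A \emph{random experiment} draws $(X(0),\theta)$ uniformly from $\XX\times[-1,1]^{n_\theta}$ and applies $u_\theta$. Let $\PP_\infty$ be its law, and let $\PP_N$ be the empirical law of $N$ independent random experiments.

Below, $C$ is a constant that may change from line to line. It may depend on the plant, $T$, $L$, the sets, the waveforms, and the reference model, and it can be exponentially large in $T$. It does not depend on $\sigma$, the sample sizes, the confidence levels, or the horizon.

\begin{lem}\label{lem:cover}
Under Assumption~\ref{asm:reach}, the law $\PP=\PP_\infty$ satisfies
\begin{equation}\label{eq:lower}
\rho\big(0,x,\rd(f_R(Hx,k))\big)\ge C^{-1}\sigma^{n+n_\theta}\,\phi\Big(\frac34+\frac{2\eta^2}{\sigma^2}\Big)\qquad\forall x\in\XX,\ k\ge0 .
\end{equation}
For $\beta\in(0,1)$, the same holds for $\PP=\PP_N$ with probability at least $1-\beta$, provided that
\begin{equation}\label{eq:N}
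N\ge C\sigma^{-(n+n_\theta)}\log\frac1{\sigma\beta}.
\end{equation}
\end{lem}

\begin{proof}
Given $x$ and $k$, take $\theta$ from Assumption~\ref{asm:reach}. The final output is a Lipschitz function of the initial state and the parameter. So there is $s=\sigma/C$ such that every experiment drawn within distance $s$ of $(x,\theta)$ has $\|x-X(0)\|\le h(0)/2$ and ends within $\eta+\sigma/4$ of $f_R(Hx,k)$. At $t=0$ and the rounded target, such an experiment has
\[
q\le\tfrac14+\big(\tfrac12+\eta/\sigma\big)^2\le\tfrac34+2\eta^2/\sigma^2 .
\]
These experiments have probability at least $s^{n+n_\theta}/C$, which proves the first claim.

For the second, choose a maximal $s/2$-separated subset of $\XX\times[-1,1]^{n_\theta}$. It has at most $Cs^{-(n+n_\theta)}$ points. Every ball of radius $s$ centered in that product contains a ball of radius $s/2$ about one of them. By the Chernoff bound, such a smaller ball receives less than half its expected number of draws with probability at most $\exp(-Ns^{n+n_\theta}/C)$. A union bound and \eqref{eq:N} complete the proof.
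\end{proof}

For $\eta=0$, Lemma~\ref{lem:cover} supplies condition \eqref{eq:cover} of Theorem~\ref{thm:uniform}. From now on the noise is Gaussian.

Let $\RR=\{\rd(f_R(Hx,k)):x\in\XX,\ k\ge0\}$. By Assumption~\ref{asm:reach}, this set is bounded uniformly in $\sigma$, so $|\RR|\le C\sigma^{-p}$. Fix a box $\Omega=[0,T]\times\Omega_x\times\Omega_r$ of dimension $D=1+d+p$, independent of $\sigma$, with $\XX$ in the interior of $\Omega_x$ and $\RR\subset\Omega_r$. We form a training dataset $\DD=\{(\xi_i,v_i)\}_{i=1}^P$ of independent pairs in one of two ways.
\begin{itemize}
\item[(a)] \emph{Resampled data.} Record $N$ random experiments without noise. Draw $\xi=[t;x;r]$ uniformly from $\Omega$, select a recorded experiment with probability proportional to its weight $e^{-q/2}$ at $\xi$, and let $v$ be its input at time $t$.
\item[(b)] \emph{Noisy data.} For each pair, run a new random experiment, draw $t$ uniformly from $[0,T]$, and set $\xi=[t;X(t)+h(t)\nu_1;HX(T)+\sigma\nu_2]$ and $v=U(t)$. Discard the pair if $\xi\notin\Omega$.
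\end{itemize}
The conditional mean of $v$ given $\xi$ is the function $c$ in \eqref{eq:c}, with $\PP=\PP_N$ in (a) and $\PP=\PP_\infty$ in (b). In (b), the learner never sees an exact state or a whole waveform. Isotropic white Gaussian sensor noise of known standard deviation at most $h(0)$ can be part of the prescribed noise, with the rest added artificially.

With the squared exponential kernel $\mathsf k(\xi,\xi')=\exp(-\|\xi-\xi'\|^2/(2\ell^2))$ and a fixed noise hyperparameter $\lambda>0$, the GPR posterior mean is
\begin{equation}\label{eq:gp}
\mu_\DD(\xi)=[v_1,\dots,v_P]\,(\mathbf K+\lambda I)^{-1}\mathbf k(\xi),
\end{equation}
where $\mathbf K_{ij}=\mathsf k(\xi_i,\xi_j)$ and $\mathbf k(\xi)_i=\mathsf k(\xi_i,\xi)$. The MR-GPR controller is \eqref{eq:ctrl}, \eqref{eq:target} with $\hat c=\mu_\DD$.

We need a derivative bound for targets outside the reproducing kernel Hilbert space $\HH$ of $\mathsf k$. The proof uses standard approximation devices (cf.\ \cite{VZ11}) and two facts recalled in \cite{Kanagawa18}. First, each component of $\mu_\DD$ minimizes $\sum_i(v_i-g(\xi_i))^2+\lambda\|g\|_\HH^2$ over $g\in\HH$. Second, with $\mathcal F$ the Fourier transform,
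\[
\|g\|_\HH^2=C_D\,\ell^{-D}\int|\mathcal Fg(w)|^2e^{\ell^2\|w\|^2/2}\,dw .
\]

\begin{lem}\label{lem:gp}
Let $(\xi_i,v_i)\in\Omega\times\UU$, $i=1,\dots,P$, be independent and identically distributed, with $P\ge3$ and a smooth conditional mean $c$. Suppose that the law of $\xi_i$ is at least $p_0\in(0,1]$ times the uniform law. Let $\ell\le\bar\ell$ and $\omega:=\sqrt{\log P}/\ell\ge1$. For an integer $j\ge1$, put
\[
G=\max\{1,\|c\|_{C^{j+D+1}(\Omega)}\},\qquad \zeta=G\,(\omega^{-j}+P^{-1/4}).
\]
There are an integer $A$, depending only on $D$, and a constant $C_*$, depending only on $j,\Omega,\UU,\lambda,\bar\ell$, with the following property. If $C_*\omega^A\zeta/p_0\le1$, then with probability at least $1-C_*P^{-2}$,
\[
\|\mu_\DD-c\|_{C^1(\Omega)}\le C_*\omega^A\zeta/p_0 .
\]
\end{lem}

\begin{proof}
It suffices to treat one component. The symbol $\lesssim$ hides a constant of the kind allowed for $C_*$, times a power of $\omega$ that depends only on $D$. Note that $\ell^{-1}\le\omega$.

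\emph{Step 1: approximation in $\HH$.} Extend $c$ from the box to a function supported in a fixed larger box, with $C^{j+D+1}$ norm at most $CG$. Then $|\mathcal Fc(w)|\le CG(1+\|w\|)^{-j-D-1}$. Define $g$ by restricting $\mathcal Fc$ to $\|w\|\le\omega$. Since $e^{\ell^2\omega^2/2}=\sqrt P$,
\begin{equation}\label{eq:g}
\|g-c\|_{C^1}\le CG\omega^{-j}\lesssim\zeta,\qquad \|g\|_\HH^2\lesssim G^2\sqrt P\le P\zeta^2 .
\end{equation}

\emph{Step 2: reduction to a polynomial.} Comparing $\mu_\DD$ with the zero function gives $\|\mu_\DD\|_\HH^2\le CP$. Thus $\psi:=\mu_\DD-g$ has $\|\psi\|_\HH\lesssim G\sqrt P$. By the Cauchy--Schwarz inequality in the Fourier domain and the Gaussian moment bound $(2i-1)!!\le2^ii!$, every derivative of $\psi$ of order $i$ along unit vectors is at most $\sqrt{2^ii!}\,\ell^{-i}\|\psi\|_\HH$. Let $R=\operatorname{diam}\Omega$, and let $Q$ be the Taylor polynomial of $\psi$ of degree $s$ at a point of $\Omega$. Then
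\[
\|\psi-Q\|_{C^1(\Omega)}\le C\sqrt s\,\ell^{-1}\,\frac{(\sqrt2R/\ell)^s}{\sqrt{s!}}\,\|\psi\|_\HH .
\]
Take $s=\lceil C\omega^2\rceil$ with $C$ so large that $s\ge2e^3R^2/\ell^2$ and $s\ge\log P$. Since $s!\ge(s/e)^s$, the fraction is at most $e^{-s}\le1/P$. Hence
\begin{equation}\label{eq:Q}
\|\psi-Q\|_{C^1(\Omega)}\lesssim GP^{-1/2}\le\min\{\zeta,\zeta^2\}.
\end{equation}

\emph{Step 3: sampling.} Write $\|Q\|_\infty=\max_\Omega|Q|$. By Markov's polynomial inequality, each partial derivative of $Q$ is at most $2s^2\|Q\|_\infty$ divided by the corresponding side length. Cut every side into $4Ds^2$ equal parts. Then $|Q|\ge\|Q\|_\infty/2$ on a cell that contains a maximizer. Each cell has probability at least $p_1=p_0(4Ds^2)^{-D}$. For large enough $A$ and $C_*$, the hypothesis implies $P^{-1/4}\le p_1/2$.

Let $\tilde v_i=v_i-c(\xi_i)$. Consider the events that each cell has empirical frequency at least $p_1/2$, and that $|P^{-1}\sum_i\tilde v_i\,\mathsf T(\xi_i)|\le P^{-1/4}$ for each tensor Chebyshev polynomial $\mathsf T$ on $\Omega$ of degree at most $s$ in every variable. There are at most $2/p_1\le P^{1/4}$ such events. By Hoeffding's inequality, each fails with probability at most $2e^{-\sqrt P/C}$. So all hold with probability at least $1-CP^{-2}$. The Chebyshev coefficients of $Q$ are at most $2^D\|Q\|_\infty$, so on these events
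\begin{equation}\label{eq:sample}
p_0\|Q\|_\infty^2\lesssim\frac1P\sum_iQ(\xi_i)^2,\qquad
\Big|\frac1P\sum_i\tilde v_iQ(\xi_i)\Big|\lesssim\zeta\|Q\|_\infty .
\end{equation}

\emph{Step 4: conclusion.} Comparing the minimizer $\mu_\DD$ with $g$ gives
\[
\frac1P\sum_i\psi(\xi_i)^2\le\frac2P\sum_i\psi(\xi_i)\big(\tilde v_i+(c-g)(\xi_i)\big)+\frac\lambda P\|g\|_\HH^2 .
\]
Substitute $\psi=Q+(\psi-Q)$ and use \eqref{eq:g}--\eqref{eq:sample}. This yields $p_0\|Q\|_\infty^2\lesssim\zeta\|Q\|_\infty+\zeta^2$, and hence $\|Q\|_\infty\lesssim\zeta/p_0$. Markov's polynomial inequality then gives $\|Q\|_{C^1(\Omega)}\lesssim\zeta/p_0$. The claim follows from $\mu_\DD-c=Q+(\psi-Q)+(g-c)$.
\end{proof}

The two lemmas and Theorem~\ref{thm:main} give the guarantee for the learned controller.

\begin{thm}\label{thm:gpr}
Let Assumptions~\ref{asm:contr}--\ref{asm:inv} hold and fix $\lambda>0$. There are constants $\sigma_0,C>0$ and an integer $\alpha$, the last depending only on $D$, such that the following holds for $\sigma\le\sigma_0$. Say that $\DD$ \emph{succeeds} if, for every $\delta\in(0,1)$, the MR-GPR closed loop satisfies
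\begin{equation}\label{eq:final}
\frac1K\sum_{k=1}^K\|y_k-y_R(k)\|^2\le\Gamma^2\Big(8\eta^2+C\sigma^2\log\frac1\sigma+\frac{8\sigma^2}{K}\log\frac1\delta\Big)\qquad\forall K\ge1
\end{equation}
for all $x(0)\in\XX$ outside a set of volume at most $\delta\vol(\XX)$.
\begin{itemize}
\item[(a)] For resampled data with $N$ as in \eqref{eq:N}, $P\ge\sigma^{-3\alpha}$, and $\ell=P^{-1/\alpha}\sqrt{\log P}$, the dataset succeeds with probability at least $1-\beta-CP^{-2}$.
\item[(b)] For noisy data and any fixed $\ell>0$, almost surely the dataset succeeds for all sufficiently large $P$.
\end{itemize}
\end{thm}

\begin{proof}
We first bound the derivatives of $c$, uniformly over $\PP_N$ and $\PP_\infty$. Write $\langle Z\rangle=\EE[e^{-q/2}Z]/\rho$, so that $c=\langle U\rangle$. For any first-order partial derivative $\partial$,
\[
\partial\langle Z\rangle=\langle\partial Z\rangle-\tfrac12\langle Z\,\partial q\rangle+\tfrac12\langle Z\rangle\langle\partial q\rangle .
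\]
On $\Omega$, the derivatives of $U$ up to order $J$ are at most $C_J$, and those of $q$ are at most $C_J\sigma^{-2}$. By induction,
\begin{equation}\label{eq:cJ}
\|c\|_{C^J(\Omega)}\le C_J\sigma^{-2J}.
\end{equation}

In case (a), condition on the experiments and apply Lemma~\ref{lem:gp} with $p_0=1$, $j=3A+2D+5$, and $\alpha=4j$. The length scale is bounded uniformly in $P$. Moreover, $\omega=P^{1/\alpha}\ge\sigma^{-3}$ and $\omega^{-j}=P^{-1/4}$. By \eqref{eq:cJ},
\[
C_*\omega^A\zeta\le C\sigma^{-2(j+D+1)}\sigma^{3(j-A)}=C\sigma^3 .
\]
Since $h(0)^2=\sigma^2e^{-2LT}$, the value $M=C\sigma^3$ satisfies $M\le1$ and \eqref{eq:M} when $\sigma_0$ is small. Thus \eqref{eq:err}, \eqref{eq:M}, and \eqref{eq:lower} hold with the stated probability.

In case (b), the density of $\xi$ is continuous and positive on $\Omega$, so some $p_0>0$ is admissible. Apply Lemma~\ref{lem:gp} with $j=A+1$. As $\omega=\sqrt{\log P}/\ell$, we have $\omega^A\zeta\to0$. By the Borel--Cantelli lemma, $\mu_\DD\to c$ in $C^1(\Omega)$ almost surely. Thus \eqref{eq:err} and \eqref{eq:M} hold for all large $P$, and \eqref{eq:lower} holds by Lemma~\ref{lem:cover}.

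In both cases, \eqref{eq:lower} gives
\[
S(x_k,r_k)\le\frac{\eta^2}{\sigma^2}+(n+n_\theta)\log\frac1\sigma+C .
\]
Also $\log|\RR|\le p\log(1/\sigma)+C$ and $\chi_k^2\le2\|y_{k+1}-r_k\|^2+\sigma^2/8$. Combining these bounds with \eqref{eq:main} and \eqref{eq:gain} proves \eqref{eq:final}.
\end{proof}

For $\eta=0$, a successful dataset gives a long-run mean-square error $O(\sigma^2\log(1/\sigma))$ from almost every initial state. Both sample sizes in (a) can be taken polynomial in $1/\sigma$, although we have not optimized the exponents. Part (b) makes no polynomial claim.

\begin{rem}[Digital implementation]
After decreasing $\sigma_0$, part (a) remains true when the input is updated at times $t_i=i\Delta$ and held in between, where $\Delta\le\sigma^7$ divides $T$. Indeed, on a hold interval let $\Psi_t$ map $x(t_i)$ to $x(t)$. By \eqref{eq:cJ} and the error bound above, $\|\Psi_t(z)-z\|\le C\Delta$ and $\|\partial_z\Psi_t-I\|\le C\sigma^{-2}\Delta\le1/2$ on the convex set $\Omega_x$. So $\Psi_t$ is a diffeomorphism onto its image, and the held input equals the feedback $\mu_\DD(t_i,\Psi_t^{-1}(x),r)$. Along closed-loop solutions, this feedback and its $x$-derivative differ from those of $c$ by at most $C(\sigma^3+\sigma^{-4}\Delta)\le C\sigma^3$. The proof of Theorem~\ref{thm:main} needs only this bound and the injectivity of the period maps.
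\end{rem}

\begin{rem}[Non-affine plants]\label{rem:filter}
A smooth plant $\dot z=g(z,v)$ preceded by the filter $\tau\dot v=u-v$ has the form \eqref{eq:sys} with $x=[z;v]$ and $y=z$. Theorems~\ref{thm:main} and \ref{thm:gpr} apply whenever this extended system satisfies their assumptions.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative Examples}\label{sec:ex}

The first two examples verify the assumptions. The last two show what cannot be improved.

\begin{exam}[Attitude control with two inputs]
Let $\XX=\MM=SO(3)\subset\R^9$, $y=x$, and $\dot x=x(u_1E_1+u_2E_2)$, where $E_i$ generates rotations about the $i$-th axis. Constant inputs generate isometries, so $L=\kappa=0$. They reach only a two-dimensional set, so the one-step matching condition of \cite{KCS23} fails for general attitude references.

Let $\psi_1,\psi_2,\psi_3$ be smooth bumps of integral $\pi$, supported in consecutive thirds of $[0,T]$. Put $u_\theta=[\theta_1\psi_1+\theta_3\psi_3;\ \theta_2\psi_2]$, and let $\UU$ be a ball containing these inputs. Then
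\[
x(T)=x(0)\,e^{\pi\theta_1E_1}e^{\pi\theta_2E_2}e^{\pi\theta_3E_1}.
\]
This Euler-angle map is onto and generically two-to-one. For any attitude sequence $x_d(k)$, the model $f_R(y,k)=x_d(k+1)$ satisfies Assumptions~\ref{asm:contr}--\ref{asm:inv} with $\eta=0$ and $\Gamma=1$. For fixed $\beta$, Theorem~\ref{thm:gpr}(a) gives a long-run mean-square error $O(\sigma^2\log(1/\sigma))$ from $O(\sigma^{-6}\log(1/\sigma))$ experiments. $\hfill\Box$
\end{exam}

\begin{exam}[Inverted pendulum]
Let $\ddot z=a_1\sin z-a_2\dot z+u$, $y=x=[z;\dot z]$, and $u_\theta(t)=\theta_1+\theta_2t$. At $x(0)=0$ and $\theta=0$, the Jacobian determinant of $\theta\mapsto x(T)$ is $T^4/12+O(T^5)$. For small $T$, the implicit function theorem gives a disc $\XX$ about the origin in which any two states are joined by some $u_\theta$. Take $f_R(x,k)=x/2$, and let $\XX_R$ be the disc of half the radius. Lemma~\ref{lem:cover} and Theorem~\ref{thm:uniform} apply for every small $\epsilon$. They concern the pendulum itself, with no Euler discretization or Brunovsky form. $\hfill\Box$
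\end{exam}

\begin{exam}[Sharpness]
Return to Example~\ref{ex:circle}. For any smooth feedback on the circle, the period map is a diffeomorphism, so an open set of initial states ends near the antipode of the target. A set of positive volume must therefore be excluded in Theorem~\ref{thm:main}, and no globally smooth estimate satisfies the conclusion of Theorem~\ref{thm:uniform} for a constant reference, $\XX_R=\MM$, and $\epsilon<2$.

Now take $\hat c=c$ with Gaussian noise and $L=\kappa=0$. Put $z=\sigma^{-2}$, $x^*=[1;0]$, and $\RR=\{x^*,-x^*\}$. The endpoints $X(0)$ and $X(1)$ are independent and uniform. With the modified Bessel function $I_0$,
\[
\rho(0,x,r)=e^{-2z}I_0(z)^2,\qquad \rho(1,x,r)=e^{-2z}I_0(z\|x+r\|).
\]
Since $I_0(z)\sim e^z/\sqrt{2\pi z}$, Theorem~\ref{thm:main} bounds the long-run mean-square error by $(8+o(1))\sigma^2\log(1/\sigma)$ from almost every initial state. The experiments that defeated one-step regression thus yield a working controller.

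By reflection symmetry, $c(t,x^*,\pm x^*)=0$, so $x^*$ is fixed by both period maps. Here \eqref{eq:liouville} is an equality, so $\rho J_t$ is constant along solutions. For small $\sigma$, the multipliers at $x^*$ are therefore
\[
\frac{I_0(z)^2}{I_0(2z)}\le\sigma\quad\text{for }r=x^*,\qquad I_0(z)^2\le e^{2z}\quad\text{for }r=-x^* .
\]
Let $K_0=\lfloor2z/\log(1/\sigma)\rfloor+2$. Command $-x^*$ once every $K_0$ periods and $x^*$ otherwise. The multiplier over a cycle is at most $\sigma^{K_0-1}e^{2z}<1$, so an open set of initial states converges to $x^*$. In the limit, these solutions miss every command $-x^*$ by the distance $2$. Their long-run mean-square error is
\[
4/K_0=(2+o(1))\,\sigma^2\log(1/\sigma).
\]
The bound is thus attained within an asymptotic factor of four, and large misses can recur forever. $\hfill\Box$
\end{exam}

\begin{exam}[Affinity is necessary]
Let $\MM=\R^n$ and $y=x$. Let $f$ be smooth and bounded with bounded derivatives, and let Assumption~\ref{asm:inv} hold. Suppose that $\partial_u^2f(x^*,\bar u)\ne0$ at an interior point of $\XX\times\UU$. By Taylor expansion, there is a small $v$ for which
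\[
\bar f(x):=\frac1{2\pi}\int_0^{2\pi}f(x,\bar u+v\sin s)\,ds
\]
differs from $f(x,\bar u)$ at $x^*$. Choose $T$ so small that the flows of these two fields take $x^*$ to different points, and let $r$ be the endpoint for $\bar f$.

Take the two experiments that start at $x^*$ with inputs $\bar u\pm v\sin(wt)$. As $w\to\infty$, both converge uniformly to the solution of $\dot x=\bar f(x)$, by the averaging theorem. For fixed $\sigma$, the ratio of their Gaussian weights tends to one, so $c\to\bar u$ uniformly on bounded sets. For large $w$, the closed loop therefore misses $r$ by an amount bounded below independently of $\sigma$, from every state in a fixed ball about $x^*$. On the other hand, $S(x,r)\le1$ whenever $\|x-x^*\|\le h(0)$. For small $\sigma$, this contradicts \eqref{eq:main} with $K=1$ and $\delta$ a small multiple of $\sigma^n$. The filter in Remark~\ref{rem:filter} cannot simply be omitted. $\hfill\Box$
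\end{exam}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

For input-affine systems, inverse model-based control does not need a unique inverse. When the data cover the transitions of a contractive reference model, regression on suitably noisy states, applied in feedback, tracks from almost every initial state. The guarantee is uniform in time for the exact regression with bounded noise. On a compact invariant region it holds in mean square for every sufficiently $C^1$-accurate estimate, including GPR. We leave open the best sample-size exponents, the case of a constant noise level when $L>0$, and guarantees for smooth estimates without an invariant region.

\end{document}
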